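# Adversarial Labels in Smoothed Online Classification: Polynomial Norms and Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the features makes online classification statistically tractable, but known polynomial-time learners either require correct labels or lose polynomial factors when some labels are wrong. We show that a polylogarithmic loss suffices for halfspaces and for polynomial threshold functions of any fixed degree $D$. An adaptive adversary draws the features from distributions with density at most $1/\sigma$ relative to the Gaussian law on $\mathbb R^d$, and chooses the labels freely. Over $T$ rounds, a deterministic learner makes $(\mathrm{OPT}+d^D)\,\mathrm{polylog}(dT/\sigma)$ mistakes with high probability, where $\mathrm{OPT}$ counts the mistakes of the best rule in hindsight. Its running time is $T\,\mathrm{poly}(d^D,\log(T/\sigma))$. The mistake bound is optimal up to logarithmic factors, even among inefficient learners. The main tool is a dimension-free bound on the length of increasing chains of norms on polynomials. The result extends to $k$ classes, and it yields batch learners with nearly linear error from $\widetilde O(k^2d^D/\varepsilon)$ examples.

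## 1 Introduction

Online classification concerns a learner who predicts the class of each feature vector before its label is disclosed. If the features are unrestricted, even thresholds on the line cannot be learned (Littlestone, 1988). The smoothed model removes this obstruction without assuming independence (Rakhlin et al., 2011; Haghtalab et al., 2021). At each round the adversary may select a new feature distribution in the light of the past, provided that its density relative to a reference law is at most $1/\sigma$. The labels remain arbitrary. For a class of VC dimension $N$, exponential weighting of a finite cover makes $O(\mathrm{OPT}+N\log(T/\sigma))$ mistakes, but the cover has exponential size.

Efficient learners have much weaker guarantees. General constructions need an empirical risk minimization oracle and have regret polynomial in $1/\sigma$ (Block et al., 2022; Haghtalab et al., 2022). The closest earlier work is that of Block and Simchowitz (2022). They obtained efficient mistake bounds logarithmic in $T/\sigma$ for linear, polynomial and multiclass rules when $\mathrm{OPT}=0$. For halfspaces with wrong labels, they gave a perceptron bound of order $(T/\sigma)^{2/3}\mathrm{OPT}^{1/3}$ under a directional form of smoothness. One can also restart a noiseless learner whenever it fails, at a cost of order $N$ or more per wrong label. Some loss is unavoidable: under lattice assumptions, error $\mathrm{opt}+\varepsilon$ cannot be reached in polynomial time even for halfspaces with independent Gaussian features (Diakonikolas, Kane and Ren, 2023; Tiegel, 2023).

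More is known for independent examples. Gaussian halfspaces can be learned to error $O(\mathrm{opt})+\varepsilon$ (Awasthi et al., 2017; Diakonikolas, Kane and Stewart, 2018). For degree $D$, Diakonikolas et al. (2024) obtained $O(\mathrm{opt}^{1-c})+\varepsilon$ for any fixed $c>0$, using $d^{O(D)}\mathrm{poly}(1/\varepsilon)$ examples and allowing corrupted features as well. They asked whether nearly linear error is possible. For $k$ linear scores, the error was reduced from $\widetilde O(k^{3/2}\sqrt{\mathrm{opt}})$ (Diakonikolas, Iakovidis and Ma, 2026) to $\widetilde O(k\,\mathrm{opt})$ (Diakonikolas, Kane and Ma, 2026).

These results leave open whether an efficient learner can approach the statistical mistake bound against an adaptive adversary. Batch methods localize to a region and collect further examples there. An online learner cannot choose where its next examples fall. Moreover, the adversary can concentrate its wrong labels on one step of the algorithm and so invalidate all later steps. A method with polynomially many such steps then pays a polynomial factor on $\mathrm{OPT}$.

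We answer the question for the Gaussian reference law. With $N=\binom{d+D}{D}$, our learner makes at most

$$(\mathrm{OPT}+N)\,\log^{c}(dT/\sigma)\tag{1.1}$$

mistakes, where $c$ depends only on $D$. We know of no earlier efficient bound of this form, even for $D=1$.

The learner is a perceptron that changes its norm from time to time, by adding the second-moment form of a subset of its mistakes. The usual determinant argument allows on the order of $N\log(T/\sigma)$ substantial changes (compare Abbasi-Yadkori et al., 2011). We show that only

$$\log^{c}(T/\sigma)\tag{1.2}$$

can occur, whatever the dimension. The reason is that the short polynomials of each norm behave like an ideal with few generators. After so few changes, a complete restart is affordable.

Several ingredients have precedents. Rescaled perceptrons are due to Dunagan and Vempala (2008), with higher-rank versions by Hoberg and Rothvoss (2017) and Dadush et al. (2020). Outlier removal governed by a determinant goes back to Blum et al. (1998) and Dunagan and Vempala (2004). Our use of tensor contractions is related to the polynomial decompositions of Kane (2017), De and Servedio (2014) and Diakonikolas et al. (2024).

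Section 2 gives the model and the main theorem. Section 3 proves the chain bound, and Section 4 finds subsets of the data to which it applies. Section 5 describes the binary learner, and Section 6 treats several classes and batch learning. Sections 7 and 8 discuss the scope of the results and conclude. Proofs are collected in Supplementary Sections S1–S6.

## 2 General model and mistake bound

Let $\nu=N(0,I_d)$, and let $\|\cdot\|$ be the $L^2(\nu)$ norm of a function or a tuple of functions. Write $\mathcal P_j$ for the polynomials of degree at most $j$, with $\mathcal P_j=\{0\}$ for $j<0$. Fix $D\ge1$ and put $N=\dim\mathcal P_D$. The symbols $c,c_0,c_1,\ldots$ denote positive integers depending only on $D$, and $\operatorname{sign}0=1$.

A *degree-$D$ rule* with $k$ classes assigns $x$ to the smallest index maximizing $p_i(x)$, where $p_1,\ldots,p_k\in\mathcal P_D$. For $k=2$ these are the polynomial threshold functions.

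At round $t\le T$, the adversary chooses a distribution with density at most $1/\sigma$ relative to $\nu$, as a function of the past. A point $x_t$ is drawn from it, and the learner predicts a class. The adversary then either announces an arbitrary label $y_t$ or withholds the label. For an interval $I$ of rounds, let $M(I)$ count the learner's mistakes on the labelled rounds in $I$. Let $\mathrm{OPT}(I)$ be the smallest such count for a degree-$D$ rule.

Running time is measured in real arithmetic operations, with symmetric eigendecomposition treated as a polynomial-time primitive.

**Theorem 2.1.** *Let $k\ge2$, $\sigma\in(0,1]$, $\delta\in(0,1)$ and $\varepsilon\in[1/T,1]$. There is a deterministic learner, running in time $T\,\mathrm{poly}(N,k,\log(e/\sigma\varepsilon))$, such that with probability at least $1-\delta$ every interval $I$ satisfies*

$$M(I)\le \log^{c}\!\Big(\frac{ek}{\sigma\varepsilon}\Big)\,\mathrm{OPT}(I)+\varepsilon T+k^2N\log^{c}\!\Big(\frac{edkT}{\sigma\delta}\Big).\tag{2.1}$$

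*For $k=2$, each prediction is made by a degree-$D$ polynomial threshold function.*

Taking $\varepsilon=1/T$ gives (1.1). For larger $\varepsilon$, the factor on $\mathrm{OPT}$ depends on neither $d$ nor $T$. Since the bound holds on all intervals, it also applies piecewise to a rule that changes over time.

Both terms in (1.1) are needed. With $\sigma=1$ and fair-coin labels, every learner makes $T/2$ mistakes in expectation. Here $\mathrm{OPT}\le T/2$ always, and $\mathrm{OPT}=0$ almost surely if $T\le N$.

The theorem also covers smoothness relative to the uniform law on a ball. By Stirling's formula, that law on the ball of radius $\sqrt d$ has density $O(\sqrt d)$ relative to $\nu$.

Randomness enters the proof through one property of the set of features. Let $\mathcal Z_R$ be the set of sums $\sum_{i\le R}f_ig_i$ with $f_i,g_i\in\mathcal P_D$.

**Definition 2.2.** Let $\Lambda\ge2$ and $n_0\ge1$ be integers. A finite set $X\subset\mathbb R^d$ is *$(\Lambda,n_0)$-regular* if the following conditions hold.

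- **(R1)** For all $S\subseteq X$ and $p\in\mathcal P_D$, we have $\sum_{x\in S}p(x)^2\le\Lambda(|S|+n_0)\|p\|^2$.
- **(R2)** For all $R\ge1$ and $z\in\mathcal Z_R$, at most $Rn_0$ points of $X$ satisfy $|z(x)|>\Lambda\|z\|$.
- **(R3)** For all $p\in\mathcal P_D$, at most $n_0$ points of $X$ satisfy $|p(x)|<e^{-\Lambda}\|p\|$.

**Proposition 2.3.** *Let $\ell\ge2$ be an integer. With probability at least $1-\delta$, a set of $n$ independent draws from $\nu$ is $(\Lambda,n_0)$-regular with*

$$\Lambda=\ell^{c_0},\qquad n_0=\big\lceil ne^{-\ell}+N\log^{c_0}(8nN/\delta)\big\rceil .$$

Supplementary Section S1 contains the proof. A smooth adaptive sequence can be embedded in about $T/\sigma$ independent Gaussian draws (Haghtalab et al., 2021; Block et al., 2022). It therefore suffices to handle an arbitrary selection from a regular set, in arbitrary order and with arbitrary labels.

## 3 Multiplicative norms and their generators

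A norm is *Euclidean* if it comes from an inner product. Its *singular values* on a Euclidean space are the square roots of the eigenvalues of its quadratic form. The parameters $K$ and $R$ below are integers.

**Definition 3.1.** A Euclidean norm $V$ on $\mathcal P_D$ is *$(j,K,R)$-multiplicative* if

$$V(f)\le K\sum_{i\le R}V(u_i)\,\|z_i\|$$

whenever $f=\sum_{i\le R}u_iz_i$ lies in $\mathcal P_j$, with $u_i\in\mathcal P_D$ and $z_i\in\mathcal Z_R$.

The property persists if $K$ is increased, or if $j$ or $R$ is decreased. By Minkowski's inequality, it passes from norms $V_i$ to $(\sum_i\alpha_iV_i^2)^{1/2}$ for any $\alpha_i>0$, with the same parameters.

A *system of generators* consists of polynomials $q_1,\ldots,q_r$ and levels $\lambda_a$ with $q_a\in\mathcal P_{\lambda_a}$. It must include a nonzero constant at level $0$. Define

$$\mathcal H_j=\bigoplus_{a\le r}\mathcal P_{j-\lambda_a},\qquad \Pi h=\sum_a q_ah_a,\qquad [p]_j=\min\{\|h\|:h\in\mathcal H_j,\ \Pi h=p\}.\tag{3.1}$$

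Then $[\cdot]_j$ is a Euclidean norm on $\mathcal P_j$, computable by linear algebra. The system *$K$-generates $V$ up to degree $j$* if all levels are at most $j$ and

$$r\le K,\qquad V(q_a)\le K\ \ \text{for all }a,\qquad [p]_i\le K\,V(p)\ \ \text{for all } i\le j,\ p\in\mathcal P_i .$$

For example, condition $\nu$ on a thin slab $|x_1|\le\gamma$. The resulting $L^2$ norm is small on all multiples of $x_1$, a space whose dimension has order $d^{D-1}$. Nevertheless, the $D+1$ generators $(x_1/\gamma)^i$ describe it. The next result shows that few new generators are ever needed at a given degree.

**Proposition 3.2.** *Let $1\le j\le D$, $K\ge2$ and $R=K^{c_2}$. Suppose that $V$ is $(j-1,K,R)$-multiplicative and that a system $K$-generates $V$ up to degree $j-1$. Then $V$ has at most $R$ singular values below $1/R$ on $(\mathcal P_j,[\cdot]_j)$.*

*Adjoin the corresponding eigenvectors at level $j$, each scaled to have $V$-norm one. The enlarged system satisfies $[p]_j\le R\,V(p)$ on $\mathcal P_j$, and it $2R$-generates $V$ up to degree $j$.*

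The proof, in Supplementary Section S2, multiplies many short polynomials by suitable factors and averages them. The higher-degree terms nearly cancel. What remains is a polynomial of lower degree that is too short for the existing generators to explain.

**Theorem 3.3.** *Let $K\ge2$ and $G=K^{c_3}$.*

*(i) Every $(D,K,G)$-multiplicative norm $V$ is $G$-generated up to degree $D$ by a system that contains the constant $1/V(1)$ and is computable in time $\mathrm{poly}(N,G)$.*

*(ii) Let $V_1\le\cdots\le V_n$ be $(D,K,G)$-multiplicative norms with $V_n\le e^BV_1$, where $B\ge1$. Suppose that for each $i<n$ some $p$ satisfies $V_{i+1}(p)>G\,V_i(p)$. Then*

$$n\le(GB)^{D+1}.\tag{3.2}$$

This is proved in Supplementary Section S3. The dimension $d$ does not appear in (3.2). While a chain is stable on $\mathcal P_{j-1}$, it can grow substantially in only a few directions of $\mathcal P_j$, and a determinant of bounded order records that growth.

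## 4 Spread subsets of a selected sample

Fix a $(\Lambda,n_0)$-regular set $X$. For $S\subseteq X$, write $\|p\|_S^2=|S|^{-1}\sum_{x\in S}p(x)^2$. If $|S|\ge2n_0$, then (R1) and (R3) give

$$\tfrac12e^{-2\Lambda}\|p\|^2\le\|p\|_S^2\le2\Lambda\|p\|^2,\qquad p\in\mathcal P_D .\tag{4.1}$$

Within this wide range, a few points may still determine $\|p\|_S$, and their labels may be wrong. The following condition excludes this.

**Definition 4.1.** A set $S$ is *$(j,K)$-spread* if, for every $p\in\mathcal P_j$, at least $|S|/K$ of its points satisfy $|p(x)|\ge\|p\|_S/K$.

**Proposition 4.2.** *If $S\subseteq X$ is $(j,K)$-spread, $K\ge2$ and $|S|\ge2KR^2n_0$, then $\|\cdot\|_S$ is $(j,K^2\Lambda,R)$-multiplicative.*

**Theorem 4.3.** *Let $\kappa=\Lambda^{c_4}$. Every $S\subseteq X$ with $|S|\ge\kappa n_0$ has a $(D,\kappa)$-spread subset of size at least $2^{-D}|S|$. Such a subset can be found from $S$ in time $|S|\,\mathrm{poly}(N,\Lambda)$.*

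Both statements are proved in Supplementary Section S4. Classical outlier removal applies to general point sets, with a parameter polynomial in the dimension. Here the parameter is polylogarithmic, even though $S$ may have been selected with full knowledge of $X$.

## 5 A rescaled perceptron for two classes

Let the labels be $\pm1$. We may assume $c_3\ge2$ and $c_4\ge2D$. Given $\Lambda$ and $n_0$, set

$$\kappa=\Lambda^{c_4},\quad K=\kappa^2\Lambda,\quad G=K^{c_3},\quad n_*=(2G\Lambda)^{D+1},\quad m=G^{16}n_*n_0 .\tag{5.1}$$

The learner works in *epochs*. An epoch begins with $V=\|\cdot\|$ and consists of *stages*, each of the following form.

1. Compute generators for $V$ by Theorem 3.3(i), and put $s(x)=(\sum_aq_a(x)^2)^{-1/2}$. Define $\psi_x\in\mathcal P_D$ by $\langle\psi_x,p\rangle_V=p(x)$ for all $p\in\mathcal P_D$.
2. Start from the polynomial $w=0$ and predict $\operatorname{sign}w(x)$. After a mistake on $(x,y)$, add $y\,s(x)\psi_x$ to $w$. Continue until there have been $m$ mistakes, and let $\mathcal M$ be the set of their features.
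3. Choose a power of two $\alpha$ that maximizes the size of $\{x\in\mathcal M:\alpha\le s(x)<2\alpha\}$. Extract a spread subset $S$ of this set by Theorem 4.3.
4. Replace $V^2$ by $V^2+G^6\alpha^2\|\cdot\|_S^2$. If $V\le e^{2\Lambda}\|\cdot\|$, begin another stage. Otherwise begin a new epoch.

If a subroutine fails or exceeds its stated running time, the learner begins a new epoch. This never happens on a regular set.

**Theorem 5.1.** *Present distinct points of a $(\Lambda,n_0)$-regular set in any order and with any labels. Suppose that some degree-$D$ polynomial threshold function makes $E$ errors on a stretch of consecutive examples. Then the learner makes at most $\Lambda^{c_5}(E+n_0)$ mistakes on that stretch. Its amortized time per example is $\mathrm{poly}(N,\Lambda)$.*

The proof, in Supplementary Section S5, has two parts. First, each stage greatly enlarges $V$ in some direction, so (3.2) limits an epoch to $n_*$ stages. Second, a polynomial whose sign agrees with nearly all labels of a stage is small on the mistakes of that stage, so its norm hardly grows. An epoch can therefore end only after every polynomial threshold function has made more than $n_0$ errors.

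## 6 Multiclass rules and batch learning

For $k$ classes, keep one binary learner for each pair $i<j$, with label $+1$ representing $i$. Predictions are made by elimination, as in Platt et al. (1999): class 1 plays class 2, the winner plays class 3, and so on. If the final prediction is wrong, the true class has lost exactly one match. The example is passed only to the learner responsible for that match.

Each error of the comparison rule is therefore charged to at most one pair, and the factor on $\mathrm{OPT}$ is not multiplied by $k$. Together with Proposition 2.3 and Theorem 5.1, this gives Theorem 2.1. Supplementary Section S6 supplies the details and proves the following consequence.

**Corollary 6.1.** *Consider a distribution on $\mathbb R^d\times\{1,\ldots,k\}$ whose feature density relative to $\nu$ is at most $1/\sigma$. Let $\mathrm{opt}$ be the infimum of the error over degree-$D$ rules, and let $\varepsilon\in(0,1)$. From*

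$$\frac{k^2N}{\varepsilon}\log^{c}\!\Big(\frac{edk}{\sigma\varepsilon}\Big)$$

*independent examples, one can compute in polynomial time a classifier with expected error at most $\log^{c}(ek/\sigma\varepsilon)\,\mathrm{opt}+\varepsilon$. For $k=2$, it is a degree-$D$ polynomial threshold function.*

For two classes, this sample size matches the VC bound for noiseless learning up to logarithms.

The corollary includes Gaussian data whose labels are withheld by an unknown mechanism, which may depend on both feature and label. If the overall probability of observing a label is at least $\sigma$, the labelled population satisfies the density condition. Errors are then measured on that population.

## 7 Discussion

A constant factor on $\mathrm{OPT}$ is unlikely to be attainable when the running time and the additive term depend only polylogarithmically on $1/\sigma$. Under a random XOR assumption, Daniely (2016) showed that no efficient algorithm achieves nontrivial error for general distributions on $\{\pm1\}^d$, even if some halfspace has arbitrarily small constant error. Every halfspace on the cube has a representation with margin $2^{-O(d\log d)}$ (Muroga, 1971). Uniform noise below that scale preserves its predictions and makes the features smooth with $\log(1/\sigma)=\mathrm{poly}(d)$. The conversion used for Corollary 6.1 would then turn a constant-factor online learner into an algorithm of the excluded kind.

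The results have several limitations. The exponent $c$ grows rapidly with $D$ and has not been optimized. For halfspaces with independent Gaussian features, the known batch algorithms have a better, constant factor on $\mathrm{opt}$. The labels may be arbitrary, but the features must obey the smoothness condition. Condition (R3) fails on the Boolean cube, so the proof does not cover that reference law. Finally, we do not know whether the term $k^2N$ in (2.1) can be reduced to $kN$ by an efficient learner.

## 8 Conclusion

For polynomial threshold functions of fixed degree under Gaussian smoothing, efficient and inefficient online learners have the same mistake bound up to logarithmic factors, whatever the labels. An adversary can make the feature distribution degenerate in a great many polynomial directions, but those directions have few generators. The learner consequently needs to revise its geometry only polylogarithmically often before it can charge a restart to the errors of every competing rule.

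## S1 Proof of the regularity of Gaussian samples

We use four standard facts, in which $C$ is an absolute constant.

- **Hypercontractivity** (Janson, 1997, Chapter 5). For $z\in\mathcal P_j$ and $u\ge2$, we have $\|z\|_{L^u(\nu)}\le(u-1)^{j/2}\|z\|$. With $\theta(u)=eu^D$, Markov's inequality gives $\nu\{|z|>\theta(u)\|z\|\}\le e^{-u}$ for $z\in\mathcal P_{2D}$.
- **Anticoncentration** (Carbery and Wright, 2001). For $p\in\mathcal P_D$, we have $\nu\{|p|<\gamma\|p\|\}\le CD\gamma^{1/D}$.
- **Sign patterns** (Warren, 1968). Any $n$ polynomials of degree at most four in $v$ variables have at most $(Cn)^v$ sign patterns.
- **Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $X$ consist of $n$ independent draws from $\nu$, and let a class of sets have growth function $\mathcal S$. With probability at least $1-\delta'$, every set $A$ in the class satisfies $|X\cap A|\le2n\nu(A)+4\log(4\mathcal S(2n)/\delta')$.

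*Proof of Proposition 2.3.* Put $L=\log(8nN/\delta)$. For fixed $x$, the expression $z(x)^2-t$ is a polynomial of degree four in the $2RN+1$ parameters of $z\in\mathcal Z_R$ and $t$. Apply the last two facts with $\delta'=2^{-R-1}\delta$ for each $R$. With probability at least $1-\delta/2$,

$$|X\cap A|\le2n\nu(A)+C'RNL\tag{S1.1}$$

for all $R$ and all sets $A=\{z^2>t\}$ or $A=\{z^2<t\}$ with $z\in\mathcal Z_R$, where $C'$ is absolute. For large $c_0$, the exceptional sets in (R2) and (R3) have Gaussian measure at most $e^{-2\ell}$. Both conditions follow from (S1.1).

For (R1) we must also control very large values. Bounds of this kind appear in Guédon et al. (2017); we give a direct argument. Define $\phi_x\in\mathcal P_D$ by $\langle\phi_x,p\rangle=p(x)$, and put $\theta_1=\theta(2\ell)$ and $\theta_2=\theta(10L)$. Consider two further events.

(a) Every $x\in X$ satisfies $\|\phi_x\|^2\le N\theta_2^2$. Applying the tail bound to an orthonormal basis shows that this fails with probability at most $nNe^{-10L}\le\delta/4$.

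(b) For every $u\ge1$ and every sum $w$ of $u$ terms $\pm\phi_x$ with $x\in X$, repetitions allowed, fewer than $u$ of the points not used in the sum satisfy $|w(x)|>\theta_2\|w\|$. By independence, this fails with probability at most $\sum_{u\ge1}(2n)^un^ue^{-10Lu}\le\delta/4$.

Assume both events. Let $\|p\|=1$ and $\theta\ge4\theta_2$, and suppose that $A=\{x\in X:|p(x)|\ge\theta\}$ is nonempty. Write $\epsilon_x=\operatorname{sign}p(x)$. Starting from $w=0$, add $\epsilon_x\phi_x$ to $w$ whenever some $x\in A$ has $\epsilon_xw(x)\le\theta\|w\|/4$.

After $u$ additions, $\langle w,p\rangle\ge u\theta$. Each addition replaces $\|w\|^2$ by at most $(\|w\|+\theta/4)^2+N\theta_2^2$, so induction gives $\|w\|\le u\theta/4+\theta_2\sqrt{uN}$. The process therefore stops with $1\le u\le2N\theta_2^2/\theta^2$. At that point $|w(x)|>\theta_2\|w\|$ throughout $A$, and (b) gives

$$|A|\le2u\le4N\theta_2^2/\theta^2 .$$

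By (a), at most $L$ dyadic ranges of $|p|$ above $4\theta_2$ are occupied. Hence

$$\sum_{x\in X}p(x)^2\,\mathbf 1\{|p(x)|\ge4\theta_2\}\le16\theta_2^2LN.\tag{S1.2}$$

For intermediate values, integrate (S1.1) over $t\in[\theta_1^2,16\theta_2^2]$. Cauchy–Schwarz and hypercontractivity give $E_\nu[p^2\mathbf 1\{|p|>\theta_1\}]\le3^De^{-\ell}$, so

$$\sum_{x\in X}\big(\min\{p(x)^2,16\theta_2^2\}-\theta_1^2\big)_+\le2\cdot3^Dne^{-\ell}+16C'\theta_2^2NL.\tag{S1.3}$$

For any $S\subseteq X$, the sum $\sum_{x\in S}p(x)^2$ is at most $\theta_1^2|S|$ plus the left sides of (S1.2) and (S1.3). This gives (R1) when $c_0$ is large. ∎

## S2 Proof of the bound on new generators

We first record the Hermite calculus that is needed. For a tensor $F\in(\mathbb R^d)^{\otimes u}$, let $I_u(F)$ be the associated element of the $u$th Wiener chaos, and let $\|F\|$ be the Frobenius norm. Different chaoses are orthogonal, and $\|I_u(F)\|^2\le u!\|F\|^2$, with equality for symmetric $F$. Every element of $\mathcal P_j$ has a unique expansion $\sum_{u\le j}I_u(F_u)$ with symmetric $F_u$.

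For symmetric $F$ and $W$, the product formula (Nourdin and Peccati, 2012, Section 2.7) states that

$$I_u(F)\,I_v(W)=\sum_{t=0}^{\min(u,v)}t!\binom ut\binom vt\,I_{u+v-2t}(F\otimes_tW),\tag{S2.1}$$

where $\otimes_t$ contracts $t$ pairs of indices. We write $F[Y]$ for the contraction of $F$ with all indices of $Y$, and $\operatorname{av}_i$ for the average over $i$.

**Lemma S2.1.** *Let $0<\tau\le1/2$ and $R_0\ge(r/\tau)^{c_1}$. Let $h_1,\ldots,h_{R_0}$ be orthonormal in $\bigoplus_{a\le r}\mathcal P_{D_a}$, where $D_a\le D$. There exist $v\in\{1,\ldots,D\}$, polynomials $g_i\in\mathcal P_v$ with $\|g_i\|\le1$, and $b\in\bigoplus_a\mathcal P_{D_a-v}$ such that*

$$\|b\|\ge(\tau/r)^{c_1},\qquad\|\operatorname{av}_ig_ih_i-b\|\le\tau\|b\| .$$

*Proof.* Expand $h_{i,a}=\sum_uI_u(F_{i,a,u})$. By Bessel's inequality, the constant terms contribute at most $r/R_0\le1/2$ to $\operatorname{av}_i\|h_i\|^2=1$. We can therefore fix $a$ and $u\ge1$ such that $F_i=F_{i,a,u}$ satisfies

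$$\operatorname{av}_i\|F_i\|^2\ge\vartheta_0:=\frac1{2rD\cdot D!}.$$

Put $\vartheta_{l+1}=(\tau\vartheta_l/C_D)^2$, where $C_D\ge1$ is the constant appearing below. Choose $c_1$ so that $\vartheta_D>(\tau/r)^{c_1}$. For $0\le l\le u$, define

$$\rho_l=\max\{\operatorname{av}_i\|F_i[Y]\|^2:\ Y\in(\mathbb R^d)^{\otimes l},\ \|Y\|=1\}.$$

Then $\rho_0\ge\vartheta_0$, while Bessel's inequality gives $\rho_u\le1/R_0<\vartheta_u$. Let $l<u$ be the largest index with $\rho_l\ge\vartheta_l$, and let $Y$ attain $\rho_l$. Set

$$v=u-l,\qquad W_i=F_i[Y],\qquad g_i=I_v(W_i)/\sqrt{v!}.$$

The tensors $W_i$ are symmetric, and $\|g_i\|=\|W_i\|\le1$. By the maximality of $l$, every unit tensor $Y'$ of order between $1$ and $v$ satisfies

$$\operatorname{av}_i\|W_i[Y']\|^2=\operatorname{av}_i\|F_i[Y\otimes Y']\|^2\le\vartheta_{l+1}.\tag{S2.2}$$

Expand each component of $\operatorname{av}_ig_ih_i$ by (S2.1). Let $b$ collect the terms with $t=v$, and let $z$ collect the rest. Each term of $b$ has its degree lowered by $v$, so $b$ lies in the required space.

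The part of $b_a$ in the $l$th chaos is a multiple, by a factor of at least one, of $I_l(\operatorname{av}_iF_i[W_i])$. The tensor $\operatorname{av}_iF_i[W_i]$ is symmetric, and its inner product with $Y$ is $\operatorname{av}_i\|W_i\|^2=\rho_l$. Therefore $\|b\|\ge\vartheta_l$.

Each term of $z$ involves a tensor $\operatorname{av}_iF_{i,a',u'}\otimes_tW_i$ with $t<v$. Flatten $F_{i,a',u'}$ and $W_i$ into matrices $A_i$ and $B_i$ whose columns are indexed by the $t$ contracted indices. The tensor is then $AB^\top$, where

$$A=R_0^{-1/2}[A_1\ \cdots\ A_{R_0}],\qquad B=R_0^{-1/2}[B_1\ \cdots\ B_{R_0}].$$

Since $v-t\ge1$, (S2.2) gives $\|B\|_{\mathrm{op}}^2\le\vartheta_{l+1}$. Hence

$$\|AB^\top\|^2\le\vartheta_{l+1}\operatorname{av}_i\|F_{i,a',u'}\|^2 .$$

Sum over $t$, $u'$ and $a'$, using $\sum_{a',u'}\|F_{i,a',u'}\|^2\le1$. For a constant $C_D$ depending only on $D$, we obtain

$$\|z\|\le C_D\sqrt{\vartheta_{l+1}}=\tau\vartheta_l\le\tau\|b\|. \qquad ∎$$

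*Proof of Proposition 3.2.* Put $\tau=1/(4K^4)$ and $R_0=(K/\tau)^{c_1}$. Choose $c_2$ so that $R>4K^2R_0$.

Suppose that the first assertion fails. Then there are $p_1,\ldots,p_{R_0}$, orthonormal for $[\cdot]_j$, with $V(p_i)<1/R$. Let $h_i\in\mathcal H_j$ be their representatives of minimum norm. These are orthonormal, and they are orthogonal to $\mathcal H_j\cap\ker\Pi$. Lemma S2.1 gives

$$\operatorname{av}_ig_ih_i=b+z,\qquad b\in\mathcal H_{j-v},\qquad\|b\|\ge1/R_0,\qquad\|z\|\le\tau\|b\| .$$

Since $b\ne0$, we have $v\le j$. Put $f=\Pi b\in\mathcal P_{j-v}$.

If $h\in\mathcal H_{j-v}\cap\ker\Pi$, then $g_ih\in\mathcal H_j\cap\ker\Pi$. Thus

$$\langle b+z,h\rangle=\operatorname{av}_i\langle h_i,g_ih\rangle=0 .$$

The projection of $b$ on $\mathcal H_{j-v}\cap\ker\Pi$ therefore has norm at most $\tau\|b\|$. As $[f]_{j-v}$ is the distance from $b$ to that subspace,

$$\tfrac12\|b\|\le[f]_{j-v}\le K\,V(f).\tag{S2.3}$$

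On the other hand,

$$f=\operatorname{av}_ip_ig_i-\sum_aq_az_a .$$

This sum has at most $R_0+K\le R$ terms. Also $g_i\in\mathcal Z_1$, and $z_a=\operatorname{av}_ig_ih_{i,a}-b_a\in\mathcal Z_{R_0+1}$. Since $f\in\mathcal P_{j-1}$, multiplicativity gives

$$V(f)\le K\big(1/R+K\sqrt r\,\|z\|\big)\le K/R+K^3\tau\|b\| .$$

Combined with (S2.3), this yields $\|b\|\le4K^2/R<1/R_0$, a contradiction.

For the second assertion, let $q'_l$ be the new generators. Write $p=p'+\sum_l\beta_lq'_l$, where $p'$ lies in the span of the remaining eigenvectors. In terms of the old norm $[\cdot]_j$,

$$V(p)^2=V(p')^2+\sum_l\beta_l^2\ge R^{-2}\Big([p']_j^2+\sum_l\beta_l^2\Big).$$

The expression in parentheses is at least the new value of $[p]_j^2$. The norms $[\cdot]_i$ with $i<j$ are unchanged, and there are at most $K+R\le2R$ generators. ∎

## S3 Proof of the chain bound

**Lemma S3.1.** *Let $A,R\ge1$, and let $V_1\le\cdots\le V_n$ be Euclidean norms on a Euclidean space $(E,|\cdot|)$. Suppose that $V_n\le A|\cdot|$, that $V_n\le e^BV_1$, and that $V_1$ has at most $R$ singular values below $1/R$. If each $V_{i+1}$ exceeds $2AR\,V_i$ at some vector, then $n\le1+2RB$.*

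*Proof.* Let $\Delta_i$ be the product of the $\min(R,\dim E)$ smallest singular values of $V_i$. By the min–max principle, $\Delta_n\le e^{RB}\Delta_1$. It suffices to show that $\Delta_{i+1}\ge2\Delta_i$, which is immediate if $\dim E\le R$.

Otherwise, choose a subspace of dimension $R+1$ containing the $R$ lowest eigenvectors of $V_{i+1}$ and a vector at which $V_{i+1}>2AR\,V_i$. Let $\omega_i$ and $\omega_{i+1}$ be the products of the singular values of the two norms restricted to this subspace.

Hadamard's inequality gives $\omega_{i+1}\le A\Delta_{i+1}$. Interlacing gives $\omega_i\ge\Delta_i/R$, because the $(R+1)$th singular value of $V_i$ is at least $1/R$. On the subspace, all singular values of $V_{i+1}$ relative to $V_i$ are at least one, and one of them exceeds $2AR$. Hence $\omega_{i+1}\ge2AR\,\omega_i$. These three inequalities give $\Delta_{i+1}\ge2\Delta_i$. ∎

*Proof of Theorem 3.3.* Define

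$$K_0=K,\quad K_j=2K_{j-1}^{c_2},\quad H=K_D,\qquad\Gamma_0=2,\quad\Gamma_j=2H^4\Gamma_{j-1}.$$

Choose $c_3$ so that $G\ge\max(3H,\Gamma_D)$.

The constant $1/V(1)$ alone $K_0$-generates $V$ up to degree $0$. Repeated use of Proposition 3.2 gives, for each $j\le D$, a system that $K_j$-generates $V$ up to degree $j$. Each step is a linear algebra computation in dimension at most $HN$. This proves (i).

For (ii), we prove the following by induction on $j$: a subchain in which each norm exceeds $\Gamma_j$ times its predecessor somewhere on $\mathcal P_j$ has at most $(3HB)^{j+1}$ members. For $j=0$, the value $V(1)$ doubles at each step, so there are at most $1+2B$ members.

For $j\ge1$, divide the subchain into consecutive blocks. A block that starts at $V'$ continues for as long as the norms are at most $\Gamma_{j-1}V'$ on $\mathcal P_{j-1}$. The first members of the blocks satisfy the hypothesis for $j-1$, so there are at most $(3HB)^j$ blocks.

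Consider a block with first member $V'$ and last member $V''$. Take a system that $K_{j-1}$-generates $V'$ up to degree $j-1$. Its generators lie in $\mathcal P_{j-1}$, so $V''(q_a)\le\Gamma_{j-1}H$. For $h\in\mathcal H_j$, multiplicativity of $V''$ gives

$$V''(\Pi h)\le K\sum_aV''(q_a)\|h_a\|\le\Gamma_{j-1}H^3\|h\| .$$

Thus $V''\le\Gamma_{j-1}H^3[\cdot]_j$ on $\mathcal P_j$. By Proposition 3.2, $V'$ has at most $H$ singular values below $1/H$ on $(\mathcal P_j,[\cdot]_j)$. Lemma S3.1, with $A=\Gamma_{j-1}H^3$ and $R=H$, bounds the length of the block by $1+2HB\le3HB$. This completes the induction, and the case $j=D$ gives (3.2). ∎

## S4 Proof of the spread-subset results

*Proof of Proposition 4.2.* Let $f=\sum_{i\le R}u_iz_i\in\mathcal P_j$ be as in Definition 3.1, and put $F=\sum_i\|z_i\|\,|u_i|$. By (R2), $|f|\le\Lambda F$ at all but $R^2n_0\le|S|/(2K)$ points of $S$. Since $S$ is spread, at least $|S|/(2K)$ of its points satisfy $\Lambda F(x)\ge\|f\|_S/K$. Hence

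$$\|f\|_S\le K\sqrt{2K}\,\Lambda\|F\|_S\le K^2\Lambda\sum_i\|u_i\|_S\|z_i\| . \qquad ∎$$

*Proof of Theorem 4.3.* We construct sets $S=S_0\supseteq\cdots\supseteq S_D$ with $|S_j|\ge2^{-j}|S|$. Each comes with a system that $K_j$-generates $\|\cdot\|_{S_j}$ up to degree $j$ and satisfies

$$\sum_aq_a(x)^2\le K_j,\qquad x\in S_j .\tag{S4.1}$$

Here $K_j\ge\Lambda$ is a power of $\Lambda$ whose exponent depends only on $D$. The argument requires finitely many inequalities of the form $|S_j|\ge\Lambda^cn_0$. None of the $K_j$ depends on $|S|$, so all these inequalities hold when $c_4$ is large. For $j=0$, take the single generator $1$ and $K_0=\Lambda$.

*Large subsets of $S_j$ are spread.* Write $K=K_j$. A nonzero $p\in\mathcal P_j$ equals $\Pi h$ for some $h$ with $\|h\|\le K\|p\|_{S_j}$. By Cauchy–Schwarz, (S4.1) and (R1), every $A\subseteq S_j$ satisfies

$$\sum_{x\in A}p(x)^2\le K\sum_a\sum_{x\in A}h_a(x)^2\le K^4(|A|+n_0)\|p\|_{S_j}^2 .$$

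Take $A=\{x\in S_j:p(x)^2\ge\|p\|_{S_j}^2/2\}$. The left side is then at least $|S_j|\,\|p\|_{S_j}^2/2$, so

$$|A|\ge\frac{|S_j|}{2K^4}-n_0\ge\frac{|S_j|}{4K^4}.$$

Call $U\subseteq S_j$ *large* if it omits at most $|S_j|/(8K^4)$ points, and put $V_U(p)^2=|S_j|^{-1}\sum_{x\in U}p(x)^2$. A large set retains at least $|S_j|/(8K^4)$ points of $A$, and it satisfies $\|p\|_U^2\le2\|p\|_{S_j}^2$. It is therefore $(j,8K^4)$-spread, and

$$V_U(p)\ge\frac{\|p\|_{S_j}}{4K^2},\qquad p\in\mathcal P_j .\tag{S4.2}$$

For $j=D$ and $U=S_D$, this is the required conclusion.

*Construction of $S_{j+1}$.* Let $j<D$, $K'=K^{15}$ and $R=(K')^{c_2}$. For each large $U$, Proposition 4.2 shows that $V_U$ is $(j,K',R)$-multiplicative. By (S4.2), the current system $K'$-generates $V_U$ up to degree $j$. Proposition 3.2 then shows that $V_U$ has at most $R$ singular values below $1/R$ on $(\mathcal P_{j+1},[\cdot]_{j+1})$. Moreover, (S4.1), (R1) and (R3) give, on $\mathcal P_{j+1}$,

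$$V_U\le K^2[\cdot]_{j+1},\qquad\tfrac12e^{-2\Lambda}\|\cdot\|^2\le V_U^2\le2\Lambda\|\cdot\|^2 .$$

In particular, the norms of any two large sets differ by a factor of at most $e^{2\Lambda}$.

Put $\Theta=40K^4R^2\Lambda$. Starting from $U=S_j$, repeat the following pass.

1. Compute the at most $R$ new generators $q'_l$ that Proposition 3.2 supplies for $V_U$.
2. Set $U'=\{x\in U:\sum_lq'_l(x)^2\le\Theta\}$.
3. If $V_U\le2K^2R\,V_{U'}$ on $\mathcal P_{j+1}$, stop. Otherwise discard the $q'_l$ and replace $U$ by $U'$.

Since $V_U(q'_l)=1$, Markov's inequality shows that a pass removes at most $R|S_j|/\Theta$ points. All sets produced in the first $5R\Lambda$ passes are therefore large. Suppose that none of these passes stopped. The norms of the sets, in reverse order, would form a chain of length $5R\Lambda+1$ satisfying Lemma S3.1 with $A=K^2$ and $B=2\Lambda$. That lemma allows at most $4R\Lambda+1$ members, so some pass stops.

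At that pass, put $S_{j+1}=U'$ and adjoin the $q'_l$ at level $j+1$. The enlarged system has at most $K+R$ generators, and their squares sum to at most $K+\Theta$ on $S_{j+1}$. It satisfies

$$[p]_{j+1}\le R\,V_U(p)\le2K^2R^2\|p\|_{S_{j+1}},\qquad p\in\mathcal P_{j+1}.$$

For $i\le j$, (S4.2) gives $[p]_i\le4K^3\|p\|_{S_{j+1}}$ on $\mathcal P_i$. We may thus take $K_{j+1}=K^4R^2\Lambda^8\ge2\Theta$.

There are $\mathrm{poly}(\Lambda)$ passes in total, and each takes time $|S|\,\mathrm{poly}(N,\Lambda)$. ∎

## S5 Proof of the binary mistake bound

*Proof of Theorem 5.1.* The constants are those of (5.1). In particular, $G\ge K^2\ge1024$. We first show that every stage begins with a $(D,K,G)$-multiplicative norm satisfying

$$\|\cdot\|\le V\le e^{2\Lambda}\|\cdot\| .$$

The two inequalities follow from step 4 of the algorithm. The initial norm is multiplicative because hypercontractivity gives $\|uz\|\le3^{3D/2}\|u\|\|z\|$ for $u\in\mathcal P_D$ and $z\in\mathcal P_{2D}$, and $K\ge3^{3D/2}$.

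*The update preserves multiplicativity.* Suppose that $V$ is multiplicative at the start of a stage. There are at most $G$ generators, and $\|q_a\|\le V(q_a)\le G$. By (R1),

$$\sum_{x\in\mathcal M}s(x)^{-2}\le2\Lambda mG^3\le G^4m .$$

Hence $s\ge G^{-3}$ on at least half of $\mathcal M$. Also $s\le V(1)\le e^{2\Lambda}$, since $1/V(1)$ is a generator. At most $G$ dyadic intervals meet $[G^{-3},e^{2\Lambda}]$, so the set selected in step 3 has at least $m/(2G)\ge\kappa n_0$ points.

Theorem 4.3 therefore returns a $(D,\kappa)$-spread set with

$$|S|\ge m/G^2\ge2\kappa G^2n_0 .\tag{S5.1}$$

By Proposition 4.2, $\|\cdot\|_S$ is $(D,K,G)$-multiplicative. So is the updated norm, which we denote by $V_+$.

*An epoch has at most $n_*$ stages.* On $S$ we have $\sum_aq_a^2=s^{-2}>1/(4\alpha^2)$. Some generator $q$ consequently satisfies $\alpha\|q\|_S>1/(2\sqrt G)$. For this generator,

$$V_+(q)\ge G^3\alpha\|q\|_S>G^2\ge G\,V(q).$$

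Theorem 3.3(ii), with $B=2\Lambda$, applies to the norms at the starts of the stages of one epoch. There are at most $n_*$ such stages, so an epoch contains at most $n_*m$ mistakes.

*The norm of an accurate polynomial hardly grows.* Any $p\in\mathcal P_D$ equals $\Pi h$ with $\|h\|\le G\,V(p)$. Cauchy–Schwarz gives $s^2p^2\le\sum_ah_a^2$ pointwise. By (R1), every $A\subseteq X$ satisfies

$$\sum_{x\in A}s(x)^2p(x)^2\le G^3(|A|+n_0)V(p)^2 .\tag{S5.2}$$

Taking $A$ to be a single point gives $V(s(x)\psi_x)^2\le2G^3n_0$. At each mistake, $y\langle w,\psi_x\rangle_V=y\,w(x)\le0$. The final polynomial $w$ of the stage therefore satisfies $V(w)^2\le2G^3n_0m$.

Suppose that $\operatorname{sign}p$ disagrees with the labels $y_x$ on a set $A\subseteq\mathcal M$ with $|A|\le n_0$, and agrees with them elsewhere on $\mathcal M$. Since $\langle w,p\rangle_V=\sum_{x\in\mathcal M}y_xs(x)p(x)$, Cauchy–Schwarz and (S5.2) give

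$$\sum_{x\in\mathcal M}s(x)|p(x)|=\langle w,p\rangle_V+2\sum_{x\in A}s(x)|p(x)|\le3\sqrt{2G^3n_0m}\,V(p)\le G^2\sqrt{n_0m}\,V(p).$$

Because $S$ is spread, $\|p\|_S\le\kappa^2|S|^{-1}\sum_{x\in S}|p(x)|$. Using $\alpha\le s$ on $S$, the bound $\kappa^2\le G$, and (S5.1), we obtain

$$G^3\alpha\|p\|_S\le G^8\sqrt{n_0/m}\,V(p)=V(p)/\sqrt{n_*}.$$

Consequently,

$$V_+(p)^2\le(1+1/n_*)V(p)^2 .\tag{S5.3}$$

*A completed epoch forces errors.* Every polynomial threshold function is the sign of a polynomial $p$ with $\|p\|=1$. Suppose that it makes at most $n_0$ errors during a completed epoch. Then (S5.3) holds at every stage, and the final norm satisfies $V(p)^2\le e$.

The final norm has the form $V^2=\|\cdot\|^2+\sum_i\beta_i\|\cdot\|_{S_i}^2$ with $\beta_i>0$. The lower bound in (4.1), applied to $p$, gives $\sum_i\beta_i\le2e^{2\Lambda+1}$. The upper bound then gives

$$V^2\le(1+4\Lambda e^{2\Lambda+1})\|\cdot\|^2\le e^{4\Lambda}\|\cdot\|^2 .$$

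This contradicts the rule by which the epoch ended. Every completed epoch thus contains more than $n_0$ errors of every degree-$D$ polynomial threshold function.

A stretch on which one such function makes $E$ errors contains at most $E/n_0$ completed epochs and meets at most two others. The learner's mistakes on it number at most

$$n_*m\,(E/n_0+2)=G^{16}n_*^2(E+2n_0)\le\Lambda^{c_5}(E+n_0).$$

Finally, step 3 costs $m\,\mathrm{poly}(N,\Lambda)$ operations and is executed once per $m$ mistakes. Forming and testing the updated norm costs no more. Each remaining operation costs $\mathrm{poly}(N,\Lambda)$. ∎

## S6 Proof of the multiclass and batch results

*Proof of Theorem 2.1.* We generate the features by rejection sampling from a single stream of independent Gaussian proposals. If the adversary's current density is $f_t$, accept a proposal $x$ with probability $\sigma f_t(x)$. The accepted point has the required conditional law. Each proposal is accepted with conditional probability exactly $\sigma$, and we continue with density one after round $T$.

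Put $n=\lceil(2T+8\log(2/\delta))/\sigma\rceil$. By the Chernoff bound, the first $n$ proposals contain $T$ acceptances with probability at least $1-e^{-n\sigma/8}\ge1-\delta/2$. The proposals are almost surely distinct.

Take $\ell=\lceil C\log(ek/\sigma\varepsilon)\rceil$, where $C$ depends only on $D$ and is so large that

$$k^2\ell^{c_0c_5}e^{-\ell}\le\sigma\varepsilon/2 .\tag{S6.1}$$

Apply Proposition 2.3 with failure probability $\delta/2$, and give the resulting $\Lambda$ and $n_0$ to each pairwise learner. With probability at least $1-\delta$, the features $x_1,\ldots,x_T$ are distinct points of a $(\Lambda,n_0)$-regular set. The rest of the argument is deterministic.

Fix an interval $I$, and let $f$ be a rule attaining $\mathrm{OPT}(I)$, with scores $p_1,\ldots,p_k$. The examples passed to the pair $i<j$ during $I$ are consecutive in that learner's input, and each is a mistake of that learner. Their labels lie in $\{i,j\}$. On any of them that $f$ classifies correctly, $\operatorname{sign}(p_i-p_j)$ is also correct, by the convention for ties.

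Let $E_{ij}$ count the errors of $\operatorname{sign}(p_i-p_j)$ on these examples. Each multiclass mistake is passed to exactly one pair, so $\sum_{i<j}E_{ij}\le\mathrm{OPT}(I)$. Theorem 5.1 gives

$$M(I)\le\sum_{i<j}\Lambda^{c_5}(E_{ij}+n_0)\le\Lambda^{c_5}\big(\mathrm{OPT}(I)+k^2n_0\big).$$

By (S6.1), the term $ne^{-\ell}$ in $n_0$ contributes at most

$$\sigma\varepsilon n/2\le\varepsilon T+4\log(2/\delta)+1 .$$

Since $\varepsilon\ge1/T$, both $\ell$ and $\log(16nN/\delta)$ are $O_D(\log(edkT/\sigma\delta))$. The logarithms in (2.1) are at least $\log(2e)>1$, so constants can be absorbed into $c$. This proves (2.1).

A prediction requires $k-1$ polynomial evaluations, and at most one learner is updated in each round. The running time follows from Theorem 5.1. ∎

*Proof of Corollary 6.1.* Run the learner on $T\ge3/\varepsilon$ independent examples, with both its accuracy and its failure parameter equal to $\varepsilon/3$. Output the classifier in use at a uniformly random round. That classifier is independent of the example presented in its round, so its expected error is $E\{M([1,T])\}/T$.

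We have $E\{\mathrm{OPT}([1,T])\}\le T\,\mathrm{opt}$, and there are at most $T$ mistakes on the failure event. By (2.1), the expected error is at most

$$\log^c\!\Big(\frac{3ek}{\sigma\varepsilon}\Big)\mathrm{opt}+\frac{2\varepsilon}3+\frac{k^2N}{T}\log^c\!\Big(\frac{3edkT}{\sigma\varepsilon}\Big).$$

For a sufficiently large $c'$ depending only on $D$, the choice $T=\lceil k^2N\varepsilon^{-1}\log^{c'}(edk/\sigma\varepsilon)\rceil$ makes the last term at most $\varepsilon/3$. Enlarging $c$ gives the stated bounds. ∎
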